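# CHARACTERIZATIONS OF PSEUDOCONVEX FUNCTIONS BY FEWER BORDERED DETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Crouzeix and Ferland, a $C^2$ function on an open convex subset of $R^n$ is pseudoconvex if and only if its stationary points are local minimizers and its $2^n-1$ bordered determinants are nonpositive. We show that if the level sets are compact, one determinant suffices, that of the full bordered Hessian. More generally, this determinant suffices on any subset on which the level sets are compact, provided all are tested elsewhere. Without compactness, the leading determinants suffice, provided the function is not constant on any full chord of the domain. Under the same assumptions we reduce the purely second order conditions of Avriel and Schaible.

## 1. Introduction

Pseudoconvexity is the standard assumption under which first order conditions guarantee a global minimum. For smooth functions it is usually verified through the signs of certain determinants. This paper asks how many of these determinants are needed. Throughout, $f$ is twice continuously differentiable on a nonempty open convex set $C\subset R^n$, $n\ge2$.

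**Definition 1.** The function $f$ is *pseudoconvex* (pcx) if, for $x,x'\in C$,
$$f(x')<f(x)\ \Rightarrow\ (x'-x)^T\nabla f(x)<0 .$$
It is *strictly pcx* if the same conclusion follows from $f(x')\le f(x)$, $x'\ne x$.

For a set $\gamma$ of $k\geq1$ indices, let $H_{\gamma,k}$ be the corresponding principal minor of $\nabla^2f$. The *bordered determinant* $D_{\gamma,k}$ is the principal minor of
$$B_f=\begin{pmatrix}0&\nabla f^T\\ \nabla f&\nabla^2f\end{pmatrix}$$
formed by the border and the indices in $\gamma$. For $\gamma=\{1,\dots,k\}$ we write $H_k$ and $D_k$, so that $D_n=\det B_f$. The *extended Hessian*
$$H(x;r)=\nabla^2f(x)+r\nabla f(x)\nabla f(x)^T$$
has principal minors $H_{\gamma,k}-rD_{\gamma,k}$ [2, Proposition 10]. Let $H_c$ be the family of functions for which $H(x;r(x))$ is positive semidefinite on $C$ for some continuous $r$.

Conditions on bordered determinants go back to Arrow and Enthoven [1]. Avriel and Schaible [2, Propositions 4 and 14] proved that functions in $H_c$ are pcx, and that $f\in H_c$ if, for all $\bar x\in C$ and all $\gamma$,
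$$D_{\gamma,k}(\bar x)\le0,\quad\text{and}\quad D_{\gamma,k}(\bar x)=0\ \Rightarrow\ H_{\gamma,k}\ge0\text{ near }\bar x. \tag{1.1}$$
Crouzeix and Ferland [8] later gave a necessary and sufficient condition, recalled in Proposition 1. Work on less smooth functions [3, 13] uses generalized forms of the same requirement, semidefiniteness of the Hessian on the hyperplane orthogonal to the gradient. At a single point, this requirement does not follow from the weak inequalities $D_k\le0$. The reductions below are global in nature and use two notions.

**Definition 2.** A *chord* is a nonempty intersection of $C$ with a line. The function $f$ is *inf-compact on* $E\subset C$ if $\{y\in E:f(y)\le f(x)\}$ is compact for every $x\in C$.

Such a set $E$ is closed in $C$. Every $f$ is inf-compact on every compact $E$.

In Section 2 we show that the leading determinants suffice if $f$ is constant on no chord. Section 3 contains the main result, Proposition 7: if $f$ is inf-compact on $E$, the Crouzeix–Ferland criterion remains valid when only $D_n\le0$ is required on $E$. The case $E=\emptyset$ is their theorem, which we use, and the case $E=C$ leaves one inequality. In Section 4 we characterize $H_c$ in the same way and reduce (1.1) accordingly. We also show that (1.1) is not necessary for $f\in H_c$, a point left open in the report [2].

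The difficulty comes from the zeros of $D_n$, where two eigenvalues may change sign together. Up to a negative factor, $D_n$ is the Gauss–Kronecker curvature of the level surface, and the closest earlier results are geometric. Chern and Lashof [6] proved that a closed surface of nonnegative curvature in $R^3$ is convex, and showed that this fails for the Gauss–Kronecker curvature in higher dimensions. We borrow from [6, 12] the use of Sard's theorem and of the straight lines on a degenerate hypersurface. From Morse theory [5, 14] we borrow the deformation argument and the principle that critical points of even index cannot cancel. Guerra and Tione [11] used Morse theory to prove that the index of a Hessian is constant when $\|\nabla^2f\|^n\le K\det\nabla^2f$. No bound of that kind is assumed here.

## 2. Pseudoconvexity in terms of leading bordered determinants

If $\nabla f(x)\ne0$, let $Q(x)$ be the quadratic form $z^T\nabla^2f(x)z$ restricted to $\nabla f(x)^\perp$, and let $\Pi(x)=x+\nabla f(x)^\perp$. An orthogonal change of coordinates gives
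$$D_n(x)=-\|\nabla f(x)\|^2\det Q(x). \tag{2.1}$$
Let $W$ be the open set of nonstationary points at which $Q$ has a negative eigenvalue. We start from two known facts.

**Proposition 1.** (i) [8, 9] *$x\notin W$ if and only if $D_{\gamma,k}(x)\le0$ for all $\gamma$.*

(ii) ([8]; see also [4]) *$f$ is pcx if and only if $W=\emptyset$ and every stationary point of $f$ is a local minimizer.*

Let $x=(y,t)\in R^{n-1}\times R$ be Euclidean coordinates, and let subscripts denote derivatives. Near a point where $f_t\ne0$, the equation $f(y,t)=c$ has a $C^2$ solution $t=u(y,c)$, and
$$u_c=1/f_t,\qquad z^Tu_{yy}z=-Q(x)[(z,u_y^Tz)]/f_t . \tag{2.2}$$

The next result adapts a lemma of [6, 12]. We treat the level $c$ as a variable, in order to show that the line cannot end at a stationary point.

**Proposition 2.** *Let $O\ne\emptyset$ be open and closed in $W$, and let $D_n=0$ on $O$. Then $O$ contains a chord along which $f$ and $\nabla f/\|\nabla f\|$ are constant.*

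**Proof.** Let $k$ be the largest rank of $Q$ on $O$, so that $1\le k\le n-2$. Put the origin at a point of $O$ where the rank is $k$, and let $c_0=f(0)$. Choose coordinates $(v,w,t)\in R^k\times R^{n-1-k}\times R$ such that the following holds at $x=0$:
$$x\in O,\quad f(x)=c_0,\quad \frac{\nabla f(x)}{\|\nabla f(x)\|}=(0,0,-1),\quad \ker Q(x)\text{ is the }w\text{-space}. \tag{2.3}$$
Fix a unit vector $e$ of the $w$-space, and let $S$ be the set of $s$ such that $se$ satisfies (2.3).

We first show that $S$ is open. By a translation it suffices to work near $s=0$. The matrix $u_{vv}$ is nonsingular there, and $u_{yy}$, where $y=(v,w)$, has rank exactly $k$ by maximality. Use $(\xi,w,c)$, with $\xi=u_v$, as local $C^1$ coordinates, and put $L=\xi^Tv-u$. Then
$$L_\xi=v,\qquad L_w=-u_w,\qquad L_c=-u_c .$$
Hence $L$ is of class $C^2$, and
$$L_{\xi\xi}=u_{vv}^{-1},\qquad L_{\xi w}=-u_{vv}^{-1}u_{vw},\qquad L_{ww}=u_{wv}u_{vv}^{-1}u_{vw}-u_{ww}=0,$$
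the last equality being the rank condition. Thus, locally, $L=\alpha(\xi,c)+w^T\beta(\xi,c)$ with $\alpha,\beta$ of class $C^2$.

By (2.3), $\alpha,\alpha_\xi,\beta,\beta_\xi$ vanish at $(0,c_0)$. Therefore $L,L_\xi,L_w,L_{\xi w}$ vanish at $(0,se,c_0)$ for small $s$. This says that $v,u,u_y,u_{vw},u_{ww}$ vanish there, so $s\in S$. Moreover
$$\lambda(s)=L_c=\|\nabla f(se)\|^{-1}\quad\text{and}\quad A(s)=L_{\xi\xi}=\|\nabla f(se)\|\,f_{vv}(se)^{-1}$$
are affine in $s$.

Let $J$ be the component of $S$ containing $0$. On $J$ the functions $\lambda$ and $A$ are affine, and
$$\lambda(s)\|\nabla f(se)\|=1,\qquad \lambda(s)A(s)f_{vv}(se)=I .$$
Suppose that $J$ has an endpoint $\bar s$ with $\bar se\in C$. Both identities persist at $\bar s$. Hence $\nabla f(\bar se)\ne0$, and $f_{vv}(\bar se)$ is nonsingular with the same inertia as $f_{vv}(0)$. It follows that $\bar se\in W$, and so $\bar se\in O$. The rest of (2.3) follows from continuity and the nonsingularity of $f_{vv}$. Thus $\bar s\in S$, a contradiction, and $\{se:s\in J\}$ is a whole chord. □

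**Proposition 3.** *Suppose that $f$ is constant on no chord. If $D_k\le0$ on $C$ for $k=2,\dots,n$, then $W=\emptyset$. Consequently, $f$ is pcx if and only if these inequalities hold and every stationary point is a local minimizer.*

**Proof.** We use induction on $n$, noting that $W$ is empty for a function of one variable. The restrictions of $f$ to the hyperplanes $x_n=\text{const}$ inherit the hypotheses. Hence, wherever $(f_{x_1},\dots,f_{x_{n-1}})\ne0$, the form $Q$ is positive semidefinite on a subspace of codimension one.

Suppose that $Q$ has two negative eigenvalues at some point, and therefore in a neighborhood. Then $f$ depends locally on $x_n$ alone, which gives $Q=0$, a contradiction. So $Q$ has exactly one negative eigenvalue on $W$. By (2.1), $D_n\ge0$ on $W$, and hence $D_n=0$ there. Proposition 2 shows that $W=\emptyset$. The last assertion follows from Proposition 1. □

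For strictly pcx functions no side assumption is needed.

**Proposition 4.** *The function $f$ is strictly pcx if and only if $D_k\le0$ on $C$ for $k=2,\dots,n$, every stationary point is a local minimizer, and $f$ is constant on no segment of positive length.*

**Proof.** Necessity follows from Definition 1 and Proposition 1. Conversely, $f$ is pcx by Proposition 3, and so quasiconvex [4]. If $f(x')\le f(x)$ and $(x'-x)^T\nabla f(x)\ge0$, then on the segment $[x,x']$ quasiconvexity gives $f\le f(x)$ and pseudoconvexity gives $f\ge f(x)$. Hence $x'=x$. □

The assumption on chords in Proposition 3 cannot be omitted.

**Example 1.** Let $f(x)=x_3-x_2^2$ on $R^3$. Then $D_1=D_2=D_3=0$ and there are no stationary points, but $f$ is not pcx.

## 3. Pseudoconvexity in terms of a single bordered determinant

If $G$ is of class $C^2$ and $G'>0$, then
$$\nabla^2(G\circ f)=G'(f)\,H\big(x;G''(f)/G'(f)\big). \tag{3.1}$$
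Passing from $f$ to $G\circ f$ therefore preserves the inertia of $Q$, the inertia of the Hessian at stationary points, and membership in $H_c$. It also preserves pseudoconvexity and local minimizers.

Let $f$ be inf-compact on $E$, and let $b=\sup f$. If $b$ is attained, $E$ is compact. If $b$ is finite and not attained, we replace $f$ by $-\ln(b-f)$. We may thus always assume that
$$\{x\in E:f(x)\le c\}\text{ is compact for every real }c. \tag{3.2}$$

We need two auxiliary results. The first also holds for $n=1$.

**Proposition 5.** *Assume (3.2). There are a $C^2$ function $\varphi\ge\|x\|^2$ on $C$, with positive definite Hessian and compact level sets, and a smooth function $\theta$, with $\theta'>0$ and $\theta(s)\to\infty$ as $s\to\infty$, such that $\psi=\theta\circ\varphi$ satisfies $\psi\le f-2$ on $E$. In particular, $\psi$ is strictly pcx and has compact level sets.*

**Proof.** Exhaust $C$ by polytopes $P_j\subset\operatorname{int}P_{j+1}$. Write $P_j=\{x:\ell_{ij}(x)\le0\text{ for all }i\}$ with finitely many affine $\ell_{ij}$, scaled so that $\varphi_j=\sum_i\max(\ell_{ij},0)^3\ge1$ outside $P_{j+1}$. The locally finite sum $\varphi=\|x\|^2+\sum_j\varphi_j$ has the stated properties.

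By (3.2), the nondecreasing function $m(s)=\inf\{f(x):x\in E,\ \varphi(x)\ge s\}$, possibly equal to $+\infty$, is bounded below and tends to $+\infty$. Choose $\theta$ as stated with $\theta\le m-2$. □

Next, let $g_1,g_2$ be $C^2$ functions on an open set $V\subset R^n$, let $p$ be a unit vector, and put
$$X=\{x\in V:g_1(x)\le0,\ g_2(x)\le0\},\qquad X_s=\{x\in X:p^Tx\le s\}.$$
Call $x\in X$ *critical* if there is no $d$ such that $p^Td<0$ and $\nabla g_i(x)^Td<0$ for each $i$ with $g_i(x)=0$. Local minimizers of $p^Tx$ on $X$ are critical.

**Proposition 6.** *Let $X$ be contractible and let every $X_s$ be compact. Suppose that*

(a) *each critical point with $g_2=0$ is a strict local minimizer of $p^Tx$ on $X$ and is isolated among the critical points;*

(b) *$\det B_{g_1}<0$ at each critical point with $g_2<0$.*

*Then the form $Q$ of $g_1$ is positive definite at each critical point with $g_2<0$.*

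**Proof.** We write $\mathcal H_j$ for singular homology with rational coefficients.

*Step 1: the local homology at a critical point $x$ of level $s=p^Tx$.* In case (a), $x$ is isolated in $X_s$, so $\mathcal H_j(X_s,X_s\setminus\{x\})=0$ for $j\ne0$.

In case (b), $g_1(x)=0$ and $\nabla g_1(x)$ is a negative multiple of $p$. Take $x$ as origin and the $t$-axis along $p$. Locally $X=\{t\ge u(y)\}$, where $u(0)=0$, $\nabla u(0)=0$, and $\nabla^2u(0)$ is a positive multiple of $Q$. By (2.1), $\det Q>0$. Hence $x$ is an isolated critical point, and the number $k$ of negative eigenvalues of $Q$ is even.

Split $y=(y_+,y_-)$ along the positive and negative eigenspaces. On a product of small balls, $u$ is convex in $y_+$, $u(0,y_-)\le0$, and $u(y_+,0)>0$ for $y_+\ne0$. Near $x$ we have $X_s=\{u(y)\le t\le0\}$, and $y_-\ne0$ on this set except at the origin. The homotopy $(\tau y_+,y_-,\tau t)$, $0\le\tau\le1$, preserves the set, since
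$$u(\tau y_+,y_-)\le\tau u(y)+(1-\tau)u(0,y_-)\le\tau t .$$
Therefore $\mathcal H_j(X_s,X_s\setminus\{x\})\cong\mathcal H_j(R^k,R^k\setminus\{0\})$, which is nonzero exactly for $j=k$.

*Step 2: deformation.* The set $\Sigma$ of critical points is closed in $X$ and discrete, so each $X_s$ contains finitely many of them. A partition of unity gives a smooth vector field $\zeta$ near $X\setminus\Sigma$ such that $p^T\zeta=-1$, and $\nabla g_i^T\zeta<0$ at the points of $X\setminus\Sigma$ where $g_i=0$. Its forward trajectories from $X\setminus\Sigma$ stay in $X$.

Let $a<s<b$, and suppose that $[a,b]$ contains no critical level except possibly $s$. Let $\Sigma_s$ be the set of critical points of level $s$. The flow stopped at level $a$ is a deformation retraction of $X_s\setminus\Sigma_s$ onto $X_a$.

The flow stopped at level $s$ is a deformation retraction of $X_b$ onto $X_s$. Indeed, for small $\delta>0$, $\|\zeta\|$ has a bound $K$ on the part of $X_b$ at distance at least $\delta$ from $\Sigma\cap X_b$. A trajectory that is within $\delta$ of a point of $\Sigma_s$ at a level in $(s,s+\delta/K)$ therefore stays within $2\delta$ of it down to level $s$. Thus each trajectory either reaches a noncritical point of level $s$ or converges to a critical one. The same estimate gives continuity of the stopped flow at critical points and at trajectories of the second kind.

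By excision,
$$\mathcal H_j(X_b,X_a)\cong\bigoplus_{x\in\Sigma_s}\mathcal H_j(X_s,X_s\setminus\{x\}). \tag{3.3}$$

*Step 3: parity.* Choose noncritical levels $a_0<a_1<\cdots\to\infty$, with $X_{a_0}=\emptyset$ and at most one critical level between neighbors. The groups (3.3) vanish for odd $j$. By induction and the exact sequence of a pair, no $X_{a_i}$ has homology in odd degrees, and for even $j$ the sequence
$$0\to\mathcal H_j(X_{a_i})\to\mathcal H_j(X_{a_{i+1}})\to\mathcal H_j(X_{a_{i+1}},X_{a_i})\to0$$
is exact. A critical point with $k>0$ would thus give a nonzero class of degree $k$ which survives in all later $X_{a_i}$. Every compact subset of $X$ lies in some $X_{a_i}$, so $\mathcal H_k(X)\ne0$. This contradicts contractibility. □

We can now prove the main result.

**Proposition 7.** *Let $f$ be inf-compact on $E\subset C$. Then $f$ is pcx on $C$ if and only if*

(i) *$D_n\le0$ on $E$;*

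(ii) *$D_{\gamma,k}\le0$ on $C\setminus E$ for all $\gamma$;*

(iii) *every stationary point of $f$ is a local minimizer.*

*In particular, a function that is inf-compact on $C$ is pcx if and only if $\det B_f\le0$ on $C$ and* (iii) *holds.*

**Proof.** By Proposition 1, the conditions are necessary, and it remains to derive $W=\emptyset$ from them. We know that $W\subset E$, that $D_n\le0$ on $C$, and that $f$ is pcx on each open ball in $C\setminus E$. Assume (3.2), take $\psi$ from Proposition 5, and put
$$F=\max(f,\psi),\qquad S_c=\{x\in C:F(x)\le c\}.$$
The sets $S_c$ are compact. Let $M$ be the set of local minimizers of $F$, and let $M_c=M\cap\{F=c\}$.

*Step 1: if $c>\min F$, then $M_c=\emptyset$ and $S_c$ is contractible.* For $x\notin M$ there is a direction $d$ with $\nabla q(x)^Td<0$ for each $q\in\{f,\psi\}$ such that $q(x)=F(x)$. If $x\in E$, this follows from (iii), since $F=f$ near $x$. If $x\notin E$, take a nearby $x'$ with $F(x')<F(x)$; then $d=x'-x$ works by local pseudoconvexity.

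The existence of $d$ is an open condition, and it fails on $M$. So $M$ is closed in $C$, and a partition of unity gives a smooth field $\zeta$ on $C\setminus M$ along which $F$ decreases at rate at least one. The set $M_c$ is closed in $S_c$. It is also open in $S_c$, because $F\ge c$ near each of its points.

We claim that every level set of $F$ is connected. Suppose that $a,b$ lie in different components of $S_{c_0}$. Let $c$ be the infimum of the levels at which they lie in one component; it is finite because $C$ is convex. A decreasing intersection of compact connected sets is connected, so $a,b$ lie in one component $K$ of $S_c$, and $c>c_0$. Since $a\notin M_c$, we have $K\cap M_c=\emptyset$.

Multiply $\zeta$ by a smooth nonnegative function that is positive on $K\cap\{F=c\}$ and has compact support in $C\setminus(M\cup\{a,b\})$. The time-one map of this field carries $K$ to a compact connected set which contains $a,b$ and on which $F<c$. This contradicts the definition of $c$, and proves the claim.

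For $c>\min F$ we have $M_c\ne S_c$, and hence $M_c=\emptyset$. The flow of $\zeta$, stopped on reaching $S_c$, then retracts $C$ onto $S_c$. A retract of a convex set is contractible.

*Step 2: choice of a level and a direction.* Suppose that $W\ne\emptyset$. No chord lies in a compact subset of $C$, so $E$ contains no chord on which $f$ is constant. By Proposition 2 there is $x^0\in W$ with $D_n(x^0)\ne0$. Let $c=f(x^0)$. Then $c>\min F$, since $F=f$ near $x^0$.

By Step 1 and (iii), $\nabla f\ne0$ on $\Gamma=\{f=c,\ \psi<c\}$. The map $\nu=\nabla f/\|\nabla f\|$ from the hypersurface $\Gamma$ to the unit sphere is of class $C^1$, and its differential is nonsingular exactly where $D_n\ne0$. Hence $\nu(\Gamma\cap W)$ has interior points. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, it contains a regular value $-p$ of $\nu$.

*Step 3: application of Proposition 6.* Take $V=C$, $g_1=f-c$ and $g_2=\psi-c$, so that $X=S_c$. The critical points with $g_2<0$ form the discrete set $\nu^{-1}(-p)$, on which $D_n<0$. This is (b).

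Let $x$ be critical with $g_2(x)=0$. Then $x\notin E$, so $f$ and $\psi$ are pcx on an open ball $B$ around $x$, and $X\cap B$ is convex. Every critical point $x'\in B$ minimizes $p^Tx$ on $X\cap B$. Otherwise, since $M_c=\emptyset$, there is $x''\in B$ with $F(x'')<c$ and $p^Tx''<p^Tx'$, and $d=x''-x'$ shows that $x'$ is not critical.

The minimizer is unique. Two minimizers would span a segment of minimizers. Its interior points would satisfy $\psi<c$, by strict convexity of $\varphi$, and so would lie in the discrete set $\nu^{-1}(-p)$. This proves (a).

By Proposition 6, $Q$ is positive definite on $\nu^{-1}(-p)$. But this set meets $W$, a contradiction. □

When there are few stationary points, we need no assumption on their nature, and compactness is needed only on tangent hyperplanes.

**Proposition 8.** *Suppose that the set $Z$ of stationary points of $f$ has one-dimensional Hausdorff measure zero. Let $E$ be closed in $C$, and let $f$ be inf-compact on $E\cap\Pi(x)$ for each $x\in E\setminus Z$. Then $f$ is quasiconvex if and only if* (i) *and* (ii) *of Proposition 7 hold. If $Z=\emptyset$, these two conditions are equivalent to pseudoconvexity.*

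**Proof.** A point of $W$ is a strict local maximizer of $f$ along some line, so the conditions are necessary. Assume them, and suppose that $W\ne\emptyset$. A chord through $x\in W$ on which $f$ is constant lies in $\Pi(x)$. As before, Proposition 2 therefore gives $x^0\in W$ with $D_n(x^0)\ne0$.

Choose coordinates with $f_t(x^0)\ne0$. On $\{f_t\ne0\}$ define a $C^1$ map $\Lambda(x)=(a,b)\in R^n$ by $\Pi(x)=\{t=a^Ty+b\}$. In the local coordinates $(y,c)$ of (2.2),
$$a=u_y,\qquad b=u-y^Tu_y,\qquad db+y^Tda=u_c\,dc .$$
The Jacobian of $\Lambda$ is thus $\pm u_c\det u_{yy}$, which vanishes exactly where $D_n$ does. In particular, the image of $W\cap\{f_t\neq0\}$ has interior points.

For each $a$, the set $\{t-a^Ty:(y,t)\in Z\}$ has measure zero. By the theorems of Fubini and Sard, that image contains a regular value $(a,b)$ whose hyperplane $\Pi$ misses $Z$.

Let $h(y)=f(y,a^Ty+b)$, with open convex domain $C'$, and let $E'\subset C'$ correspond to $E\cap\Pi$. Then $h$ is inf-compact on $E'$, and it is pcx near each point outside $E'$ by Proposition 1. The stationary points of $h$ correspond to $\Lambda^{-1}(a,b)$. At each of them $\nabla^2h$ is congruent to $Q$, so $\det\nabla^2h>0$. At one of them $\nabla^2h$ has a negative eigenvalue.

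Normalize $h$ as in (3.2), take $\psi$ from Proposition 5 for $h$ and $E'$, and let $F=\max(h,\psi)$. We apply Proposition 6 on $C'\times R$ with
$$g_1=h(y)-\tau,\qquad g_2=\psi(y)-\tau,\qquad p=(0,1).$$
Here $X$ is the epigraph of $F$. It is contractible, and the sets $X_s$ are compact. The critical points with $g_2<0$ are the points $(y,h(y))$ with $\nabla h(y)=0$ and $\psi(y)<h(y)$, so (b) holds.

If $(y,\tau)$ is critical and $g_2(y,\tau)=0$, then $y\notin E'$, so $h$ and $\psi$ are pcx on an open ball $B$ around $y$. For every critical point $(y',\tau')$ with $y'\in B$ we have $\tau'=F(y')=\min_BF$. Indeed, if $y''\in B$ and $F(y'')<F(y')$, we could take $d=(y''-y',-\varepsilon)$ with small $\varepsilon>0$.

Two minimizers of $F$ on $B$ would span a segment of minimizers, with $\psi<F$ in its interior. This would give nonisolated stationary points of $h$. Hence (a) holds. Proposition 6 now makes $\nabla^2h$ positive definite at all stationary points in $E'$, a contradiction. So $W=\emptyset$, and if $Z=\emptyset$, then $f$ is pcx.

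The passage to quasiconvexity is of a familiar kind (compare [3, 7]). Suppose that the maximum of $f$ on some segment exceeds both end values. The same is then true on all nearby translates. On each, the last maximizer lies in $Z$; otherwise $f$ would be pcx near it, and it would be a local minimizer along the segment. So a projection of $Z$ contains an open subset of $R^{n-1}$, contrary to the assumption on $Z$. □

Two cases with $E=C$ deserve mention. The second corresponds, after a change of sign, to the utility functions of [10], without the assumption of nonzero curvature.

**Proposition 9.** (i) *If $f$ is inf-compact on $C$ and has at most countably many stationary points, then $f$ is quasiconvex if and only if $D_n\le0$ on $C$.*

(ii) *Let $C$ be the open positive orthant. Suppose that all first partial derivatives of $f$ are negative and that the sets $\{f\le c\}$, $c\in f(C)$, are closed in $R^n$. Then $f$ is pcx if and only if $D_n\le0$ on $C$.*

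**Proof.** Apply Proposition 8. In (ii), each set $C\cap\Pi(x)$ is bounded. □

The following examples show that the hypotheses on compactness and on stationary points cannot be dropped.

**Example 2.** Let $f=v^2$ on $R^3$, where $v=x_3-x_1^2-x_2^2$. Then $D_3=-64v^4\le0$. The stationary points form the paraboloid $v=0$ and are global minimizers, so $f$ is not quasiconvex. The planes $\Pi(x)$ are not vertical, and $f$ is inf-compact on each of them. Thus the compactness assumption in Proposition 7 cannot even be weakened to that of Proposition 8.

**Example 3.** Let $f=v^2$ on $R^3$, where $v=\|x\|^2-1$. The level sets are compact and $D_3=-256\|x\|^2v^4\le0$, but $f$ is not quasiconvex.

Moreover, all the other bordered determinants together cannot replace $D_n$.

**Example 4.** Let $e=n^{-1/2}(1,\dots,1)^T$, and write $x=se+y$ with $y\perp e$. Fix $y^0\perp e$, $y^0\ne0$. Let $\eta$ be smooth, equal to $1$ near $y^0$, and compactly supported in $R^n\setminus\{0\}$. Put
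$$f(x)=s^4+\|y\|^2-\varepsilon s^2\eta(x).$$
For $\varepsilon=0$, the eigenvalues of every proper principal submatrix of $\nabla^2f$ are at least $2/n$. For small $\varepsilon>0$ these submatrices remain positive definite, so (1.1) holds everywhere for all $k<n$. The level sets are compact, and the only stationary point is the minimizer $0$. Yet $e^T\nabla f(y^0)=0$ and $e^T\nabla^2f(y^0)e=-2\varepsilon$, so $f$ is not pcx.

## 4. Pseudoconvexity in terms of determinants of extended Hessians

Condition (iii) of Proposition 7 is not a condition on derivatives, whereas the criteria of [2] are. We now reduce those criteria as well. Let $T$ be the family of functions $f$ such that $G\circ f$ is convex for some $C^2$ function $G$ with $G'>0$. By (3.1), $T\subset H_c$.

**Proposition 10.** *Let $f$ be inf-compact on $E\subset C$. Then $f\in H_c$ if and only if*

(i) *$D_n\le0$ on $C$, and near each point of $C$ we have $\det H(x;r)=H_n-rD_n\ge0$ for some constant $r$;*

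(ii) *near each point of $C\setminus E$, the matrix $H(x;r)$ is positive semidefinite for some constant $r$.*

*If $f$ is inf-compact on $C$, then* (i) *alone is equivalent to $f\in T$.*

**Proof.** Necessity follows from (2.1) and the local boundedness of a continuous $r$. Conversely, both conditions persist when $r$ is increased. By (3.1) they also persist under the normalization leading to (3.2). Take $\psi=\theta\circ\varphi$ from Proposition 5, and let
$$O=\{\psi<f-1\}\supset E,\qquad N=\{\psi\le f+1\}\supset O .$$
A partition of unity gives a continuous $r$ such that $H(x;r(x))$ has nonnegative determinant on $C$ and is positive semidefinite on $C\setminus O$.

The sets $\{x\in N:f(x)\le c\}$ are compact. Hence there is a continuous $\alpha\ge0$ on $R$, vanishing near $-\infty$, such that
$$\alpha(f(x))\ge r(x)\quad(x\in N),\qquad \alpha(\theta(s))\ge-\theta''(s)/\theta'(s)^2\quad(s\ge0).$$
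As in [2, Proposition 6], choose $G$ with $G'(c)=\exp\int_{-\infty}^c\alpha$. Then $G'\ge1$, and $G\circ\theta$ is convex on $[0,\infty)$ with positive derivative. So $G(\psi)$ is convex, and $G(\psi)\ge c_1\varphi+c_2$ with $c_1>0$.

Let $\chi$ be a smooth convex function with $\chi(s)=\max(s,0)$ for $|s|\ge1$. Then $\chi\ge0$ and $0\le\chi'\le1$. Put
$$\sigma=G(f)-G(\psi),\qquad U=G(\psi)+\chi(\sigma).$$
We have $U=G(f)$ on $O$ and $U=G(\psi)$ outside $N$, and
$$\nabla^2U=(1-\chi')\nabla^2G(\psi)+\chi'\,\nabla^2G(f)+\chi''\,\nabla\sigma\nabla\sigma^T .$$
By (3.1), $\nabla^2U$ is positive semidefinite outside $O$ and has nonnegative determinant on $O$.

Consider $U(x)-t$ on $C\times R$. It has no stationary points, and the determinant of its bordered Hessian is $-\det\nabla^2U\le0$. On each tangent hyperplane of a level surface it equals $U$ minus an affine function of $x$. This difference has compact level sets, because $U\ge c_1\varphi+c_2$ and $\varphi\ge\|x\|^2$.

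Proposition 8, with the whole domain as $E$, shows that $U(x)-t$ is quasiconvex. Thus $U$ is convex, and $H(x;\alpha(f(x)))$ is positive semidefinite on $O$. The continuous function $\max(r,\alpha\circ f)$ shows that $f\in H_c$. If $E=C$, then $U=G(f)$, so $f\in T$. □

We can now strengthen Proposition 14 of [2], which is case (a) below with $E=\emptyset$.

**Proposition 11.** *Suppose that $D_n\le0$ on $C$ and that $H_n\ge0$ near each zero of $D_n$. Then $f\in H_c$, and hence $f$ is pcx, in each of the following cases:*

(a) *$f$ is inf-compact on a set $E$, and (1.1) holds for all $\gamma$ at the points of $C\setminus E$;*

(b) *$f$ is constant on no chord, and $D_k\le0$ on $C$ for $k=2,\dots,n-1$.*

**Proof.** (a) If (1.1) holds for $\gamma$ on an open set, then near each point of that set $H_{\gamma,k}-rD_{\gamma,k}\ge0$ for all large $r$. These are the principal minors of $H(x;r)$, so Proposition 10 applies.

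(b) By Proposition 3, $W=\emptyset$. Hence $\nabla^2f$ has at most one negative eigenvalue at nonstationary points. The same holds everywhere, since a point where $\nabla^2f\ne0$ is a limit of nonstationary points. Let $\Omega$ be the open set where there is a negative eigenvalue. Then $H_n\le0$ on $\Omega$.

For $x\in\Omega$, every $z\in\ker\nabla^2f(x)$ is orthogonal to $\nabla f(x)$. Otherwise $z$ and $\nabla f(x)^\perp$ would span $R^n$, and $\nabla^2f(x)$ would be positive semidefinite. Consequently, on $\Omega$,
$$H_n=0\ \Rightarrow\ D_n=0. \tag{4.1}$$

Let $\Omega_0=\{x\in\Omega:D_n(x)=0\}$. By hypothesis, $H_n=0$ near each point of $\Omega_0$. By (4.1), $\Omega_0$ is open and closed in $\Omega$.

For the function $f(x)-t$, the set $W$ is $\Omega\times R$, and the determinant of the bordered Hessian is $-H_n$. If $\Omega_0\ne\emptyset$, apply Proposition 2 to this function and to $\Omega_0\times R$. After projection we obtain a chord of $C$ in $\Omega_0$ along which $\nabla f$ is constant. Its direction lies in $\ker\nabla^2f$ and so is orthogonal to $\nabla f$. Then $f$ is constant on the chord, which is excluded.

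Thus $\Omega_0=\emptyset$, and $H_n<0$ on $\Omega$ by (4.1). Each zero of $D_n$ therefore has a neighborhood disjoint from $\Omega$, on which $H(x;0)$ is positive semidefinite. Where $D_n<0$, the form $Q$ is positive definite, so $H(x;r)$ is positive definite nearby for large $r$ [9]. A partition of unity gives $f\in H_c$. □

Unlike the conditions of Proposition 10, condition (1.1) is not necessary for $f\in H_c$, even for $k=n$.

**Example 5.** Let $f(x)=\ln(x_1^4+x_2)$ on $\{x\in R^2:x_2>0\}$. Since $e^f$ is convex, $f\in T\subset H_c$. However,
$$D_2=H_2=-12x_1^2/(x_1^4+x_2)^3,$$
so (1.1) fails where $x_1=0$. The inclusion denoted $D\subset H_c$ in [2] is therefore strict.

To summarize the two simplest cases, we use the following families:

- $P$: the pcx functions;
- $\mathcal M$: the functions whose stationary points are local minimizers;
- $D_\le$: the functions with $D_k\le0$ on $C$ for all $k$;
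- $\Delta$: the functions with $D_n\le0$ on $C$;
- $\Delta^+$: the functions in $\Delta$ with $H_n\ge0$ near each zero of $D_n$.

Among functions that are constant on no chord,
$$D_\le\cap\Delta^+\ \subset\ H_c\ \subset\ P\ =\ D_\le\cap\mathcal M .$$
Among functions that are inf-compact on $C$,
$$\Delta^+\ \subset\ T\ =\ H_c\ \subset\ P\ =\ \Delta\cap\mathcal M .$$
The relations $H_c\subset P$ and, for compact level sets, $T=H_c$ are from [2].
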